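# Eliciting Imprecise Probabilities with Two or Three Lexicographic Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seidenfeld, Schervish and Kadane elicit the lower and upper probabilities of $n$ events with a lexicographic score of $2n$ tiers. Both of their decision rules end with Γ-*Maximin*. We ask what can be elicited when that step is dropped. The forecaster's opinion is a closed, convex set of previsions for finitely or countably many bounded variables. She announces one such set, without randomizing, and applies her decision rule to the tiers in succession. We construct a *real-valued* score whose *Maximal* announcements are exactly the non-empty closed, convex subsets of her opinion. A second tier makes it strictly proper. When the coherent previsions have dimension at least two, we also construct a three-tier score that is strictly proper under **E**-*admissibility*. In that setting both numbers of tiers are the least possible, while under Γ-*Maximin* no finite number suffices. The scores are bounded and deterministic. We do not require continuity in the announcement, which is impossible in finite dimensions above one.

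**Keywords.** Brier score, **E**-admissibility, elicitation, lexicographic scores, Maximality, proper scoring rules.

## 1. Introduction

A strictly proper scoring rule makes honesty the only admissible policy for a forecaster with determinate probabilities [1, 12]. For imprecise probabilities (IP), Seidenfeld, Schervish and Kadane [15] show that no continuous, real-valued score does the same. Their remedy is a lexicographic score, with one tier for each lower and each upper probability. It is strictly proper under Γ-*Maximin*, and under Levi's rule of **E**-*admissibility* followed by Γ-*Maximin* [7].

In their argument, **E**-admissibility only confines each announced endpoint to the forecaster's interval. Her concern for the worst case then moves it to the correct end. This raises a question. Is that concern needed? How much can a lexicographic score elicit from a forecaster who merely discards inadmissible announcements, one tier after another?

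We show that it can elicit her whole closed, convex set of previsions, for countably many bounded variables at once. If the coherent previsions have dimension at least two, then exactly two tiers are required under *Maximality* [17], and exactly three under **E**-admissibility. The set may have infinitely many extreme points and infinite dimension.

Later work has mostly gone in other directions. Mayo-Wilson and Wheeler [10] and Schoenfield [14] prove further impossibility results for real-valued scores. Konek [6] develops IP-scores without demanding strict propriety for all IP-sets, and Fröhlich and Williamson [3] obtain weak propriety under Γ-Maximin. Singh, Chau and Muandet [16] obtain strict propriety by randomizing over aggregation rules, which the forecaster uses to complete her preferences. Closest to our setting, Schervish et al. [13] apply ordinary strictly proper scores under the three decision rules considered here. With such a score, the collection of *all* **E**-admissible determinate forecasts traces out the IP-set, but any one forecast reveals only one point. Here a single announcement is scored on a single outcome, and it must name the entire set.

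Section 2 fixes the framework. Section 3 treats Maximality. Section 4 treats **E**-admissibility and gives the lower bounds. Section 5 summarizes the results and lists some open questions.

## 2. IP-forecasts and lexicographic scores

**2.1 Forecasts and scores.** Let $X_1,X_2,\dots$ be finitely or countably many bounded variables on a set $\Omega$. Rescale them so that $\sum_i\sup_\omega X_i(\omega)^2\le 1/4$. Then $X=(X_i)$ takes values in a Hilbert space $H$, either $\mathbb R^n$ or $\ell^2$. By de Finetti's theorem [1], the coherent previsions for $X$ form the closed convex hull $K$ of $X(\Omega)$. The set $K$ is compact, its points have norm at most $1/2$, and its diameter is at most 1.

Let $\mathcal C$ be the class of non-empty closed, convex subsets of $K$, which we call *IP-sets*. We write $C$ for the forecaster's IP-set and $F,G$ for announcements. If $\Omega$ is finite and the $X_i$ are multiples of the indicators of its atoms, then $\mathcal C$ is the class of all closed, convex sets of probabilities on $\Omega$, and $\dim K=|\Omega|-1$.

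*Definition*: A *$k$-tier score* assigns to each $F\in\mathcal C$ a list $\langle T^1_F,\dots,T^k_F\rangle$ of continuous affine functions on $H$. In state $\omega$, tier $j$ pays $T^j_F(X(\omega))$. Its expected payment under the prevision $x\in K$ is $T^j_F(x)$.

Unlike [15], we treat scores as gains, so that larger is better. In the finite case just mentioned, every real function of $\omega$ is affine in $X$, so affinity is no restriction. Brier score for the determinate forecast $y$ appears in the form
$$B_y(x)=2\langle y,x\rangle-\|y\|^2=\|x\|^2-\|x-y\|^2 .$$

We also need an index of indeterminacy. Fix a sequence $u_1,u_2,\dots$ in which each member of a countable dense set of unit vectors occurs infinitely often, and put
$$I(F)=\sum_{m\ge1}2^{-m}\Big(\max_{x\in F}\langle u_m,x\rangle-\min_{x\in F}\langle u_m,x\rangle\Big).$$
Then $0\le I\le1$. By the separation theorem, $F\subsetneq G$ implies $I(F)<I(G)$.

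**2.2 Decision rules.** Let $\mathbf D$ be a set of announcements with real-valued scores $T_F$. Say that $G$ *beats* $F$ on $C$ if $T_G(x)>T_F(x)$ for every $x\in C$. An announcement $F\in\mathbf D$ is

- *Maximal* if no $G\in\mathbf D$ beats it on $C$;
- **E**-*admissible* if there is an $x\in C$, a *witness*, with $T_F(x)\ge T_G(x)$ for all $G\in\mathbf D$;
- Γ-*Maximin* if it maximizes $\min_C T_F$ over $\mathbf D$.

Every **E**-admissible announcement is Maximal.

*Definition*: Given a decision rule and a $k$-tier score, let $\mathbf D_0=\mathcal C$. Let $\mathbf D_j$ be the set that the rule selects from $\mathbf D_{j-1}$ using tier $j$. The score is *strictly proper* if $\mathbf D_k=\{C\}$ for every $C\in\mathcal C$.

Thus a later tier chooses among whatever the earlier tiers leave admissible. This is how Levi [8] uses a hierarchy of values; see also Manzini and Mariotti [9].

*Note*: Different tiers may be decided at different points of $C$. The same is true in [15], where the lower-Brier tier is decided at the lower probability and the upper-Brier tier at the upper. If a single witness had to serve for all tiers, any announcement **E**-admissible for $C$ would also be so for a singleton, and imprecision could not be elicited.

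*Example 1*: For a single event, score the announced interval $[r,s]$ by Brier score for $r$, then by Brier score for $s$, and then by the constant gain $s-r$. Suppose the forecaster's interval is $[p,q]$. Under either **E**-admissibility or Maximality, the first two tiers leave the subintervals of $[p,q]$, and the third selects $[p,q]$. This method spends one tier on each extreme point, so it gives no finite bound when $\dim K\ge2$. ◊

## 3. Elicitation under Maximality

*Proposition 1*: Let $\dim K\ge1$. There is a bounded, real-valued score $T$ such that, for all $C,F\in\mathcal C$, the announcement $F$ is Maximal in $\mathcal C$ for a forecaster with IP-set $C$ if and only if $F\subseteq C$.

*Corollary*: The two-tier score $\langle T_F,\,I(F)\rangle$ is strictly proper under Maximality.

The Corollary follows because $C$ uniquely maximizes $I$ among its own subsets. Observe that the second tier does not depend on the state.

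*Example 2*: Let $x$ be the probability of an event, and consider three options with expected gains $0$, $\;.75-x$, and $x-.25$. The first is never **E**-admissible. It is Maximal exactly when the forecaster's interval contains $[.25,.75]$. So an option can certify an inclusion, provided that it has suitable rivals. ◊

To prove Proposition 1 we give every IP-set such rivals. Each rival must itself be the score of an IP-set, and the rivals of one set must not disturb any other. We arrange this with a tree of scores. The device of letting a claim be challenged is familiar from implementation theory [11].

**3.1 Construction of the score.** We begin with a sequence of cuts of $K$.

*Lemma 1*: There are continuous affine functions $\ell_1,\ell_2,\dots$, with linear parts of norm 1 and with $|\ell_k|\le1$ on $K$, and non-increasing numbers $0<\varepsilon_k\le2^{-k}$, such that:

(a) Each $\ell_k$ takes on $K$ a value above $\varepsilon_k$ and a value below $-\varepsilon_k$.

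(b) If $C\in\mathcal C$ and $x\in K\setminus C$, then for infinitely many $k$ we have $\ell_k(x)\le-\varepsilon_k$ and $\ell_k\ge\varepsilon_k$ on $C$.

(c) If $F\in\mathcal C$ is not a singleton, there are $n$ and $a,b\in F$ with $\ell_n(a)\ge\varepsilon_n$, $\;\ell_n(b)\le-\varepsilon_n$, and $\ell_j(a)\ell_j(b)\ge0$ for all $j<n$.

The proof is in Appendix 1. Say that $F$ *straddles* $k$ if $\max_F\ell_k\ge\varepsilon_k$ and $\min_F\ell_k\le-\varepsilon_k$.

A *path* is an infinite sequence of affine functions, called *moves*, formed by the following rules. A *history* is a finite initial part of a path. Each history is either *open* or *locked*, and the empty history is open.

After an open history $w$ of length $k-1$, the possible moves at stage $k$ are
$$+\ell_k,\qquad-\ell_k,\qquad\theta_w\ell_k .$$
The first two leave the history open, and the third *locks it at stage $k$*. There are $2^{k-1}$ open histories of length $k-1$. We give them distinct coefficients $\theta_w$ from $\{i2^{-k}:1\le i\le2^{k-1}\}$.

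A history locked at stage $n$ stays locked. Its possible moves at each stage $k>n$ are
$$\textit{pass}:\ -2,\qquad\textit{claim}:\ \ell_n-2,\qquad\textit{challenge}:\ \ell_n+\tfrac12\varepsilon_n\ell_k-2 .$$

On $K$, every move takes values in $[-4,1]$, every move after a lock is at most $-1/2$, and every move at stage $k$ is at most $|\ell_k|$.

Put $\tau_1=1$ and $\tau_{k+1}=\tau_k\varepsilon_k^2/40$. The *value* of the path $p=(f_1,f_2,\dots)$ is the continuous affine function $V_p=\sum_k\tau_kf_k$. These values are uniformly bounded on $K$. At any point of $K$, the stages after $k$ change the difference between two values by at most
$$5\sum_{j>k}\tau_j\le10\,\tau_{k+1}=\tau_k\varepsilon_k^2/4 .$$
This gives the following comparison.

> (∗) Suppose that, at $x\in K$, the moves of $p$ are at least as large as those of $q$ at all stages before $k$, and larger by at least $\varepsilon_k^2/2$ at stage $k$. Then $V_p(x)>V_q(x)$.

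Now assign a path to each IP-set, in one of three ways.

1. *Singletons.* At each stage $k$, the path of $\{x\}$ uses $+\ell_k$ if $\ell_k(x)\ge0$, and $-\ell_k$ otherwise.

2. *Representatives.* For each of the countably many locked histories $w$, choose an IP-set $F_w$ that straddles every stage up to the length of $w$, with different sets for different histories. This is possible by (a): for fixed $x_0\in K$, the distinct sets $(1-s)K+sx_0$ qualify for all small $s>0$. The path of $F_w$ begins with $w$.

3. *All other sets.* For such an $F$, take $n,a,b$ from (c). At each stage $j<n$, use one of $\pm\ell_j$ that is non-negative at both $a$ and $b$. Lock at stage $n$.

In cases 2 and 3 we have specified an *initial history*, and $F$ straddles the stage at which that history locks. At each stage $k$ after the initial history, the path of $F$ claims if $\min_F\ell_k\le-\varepsilon_k$, and passes otherwise.

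Let $T_F$ be the value of the path of $F$.

**3.2 Proof of *Proposition 1*.**

*Subsets of $C$ are Maximal.* It suffices to show that, for every $F$ and every path $q$, we have $T_F\ge V_q$ at some point of $F$.

If $F=\{x\}$, then $T_F(x)=\sum_k\tau_k|\ell_k(x)|\ge V_q(x)$. Otherwise, we may suppose that $q$ differs from the path of $F$, and we let $k$ be the first stage at which it does. Let $n$ be the stage at which the path of $F$ locks. There are three cases.

(i) *Stage $k$ comes after the initial history of $F$.* Subtract the move of $q$ from the move of $F$. Unless $F$ claims and $q$ challenges, the difference is $\ell_n$, $-\ell_n$, or $-\ell_n-\frac12\varepsilon_n\ell_k$. Each of these is at least $\varepsilon_n/2$ somewhere on $F$, since $F$ straddles $n$. If $F$ claims and $q$ challenges, the difference is $-\frac12\varepsilon_n\ell_k$. By the rule for claiming, this is at least $\varepsilon_n\varepsilon_k/2$ somewhere on $F$. Both bounds are at least $\varepsilon_k^2/2$, so (∗) applies.

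(ii) *$F$ is a representative and stage $k$ lies within its initial history.* If the common history before stage $k$ is open, the difference of the moves is $c\,\ell_k$ with $|c|\ge1/2$. If it is locked, the difference is one of
$$\pm\ell_n,\qquad\pm(\ell_n+\tfrac12\varepsilon_n\ell_k),\qquad\pm\tfrac12\varepsilon_n\ell_k .$$
Since $F$ straddles both $n$ and $k$, each of these differences is at least $\varepsilon_k^2/2$ somewhere on $F$. Again (∗) applies.

(iii) *$F$ is of the third kind and $k\le n$.* At each stage $j<n$, the move of $F$ equals $|\ell_j|$ at both $a$ and $b$, so it is at least the move of $q$ at both points. Consider stage $n$, where $F$ uses $\theta\ell_n$ for some $0<\theta\le1/2$.

If $q$ locked before stage $n$, its move is at most $-1/2$, whereas $\theta\ell_n(a)>0$. If not, its move is $c\,\ell_n$, where $c$ is $\pm1$ or the coefficient of a different open history. Then $|\theta-c|\ge2^{-n}\ge\varepsilon_n$, so $(\theta-c)\ell_n\ge\varepsilon_n^2$ at $a$ or at $b$. In either case (∗) applies at stage $n$.

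*No other announcement is Maximal.* Let $x\in F\setminus C$. By (b), choose $k$ with $\ell_k(x)\le-\varepsilon_k$ and $\ell_k\ge\varepsilon_k$ on $C$. If $F$ is not a singleton, take $k$ beyond its initial history.

If $F$ is a singleton, its move at stage $k$ is $-\ell_k$, and we replace it by $+\ell_k$. Otherwise $F$ claims at stage $k$, and we replace the claim by a challenge. Either replacement raises the move by at least $\varepsilon_k^2/2$ everywhere on $C$. The resulting history of length $k$, extended by a lock if it is open, begins the path of some representative $G$. By (∗), $G$ beats $F$ on $C$. □

## 4. Elicitation under E-admissibility

**E**-admissibility behaves differently. At each tier, an announcement survives on the strength of just one point of $C$. It might seem, then, that $k$ tiers can certify only $k$ points. However, the *rivals* that an announcement faces at the second tier depend on all of $C$. That is enough for the following result.

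*Proposition 2*: Let $\dim K\ge2$. There is a bounded three-tier score that is strictly proper under **E**-admissibility. The same score is strictly proper under every rule that, at each tier, retains all **E**-admissible announcements and only Maximal ones.

Since only the honest announcement survives, a security criterion applied after the last tier changes nothing.

*Proposition 3*:

(*3.1*) If $\dim K\ge1$, no one-tier score is strictly proper under Maximality or under **E**-admissibility.

(*3.2*) If $\dim K\ge2$, no two-tier score is strictly proper under **E**-admissibility.

(*3.3*) If $\dim K\ge2$, no score with finitely many tiers is strictly proper under Γ-Maximin.

(*3.4*) If $2\le\dim K<\infty$, no score with finitely many tiers that is strictly proper under Maximality or **E**-admissibility depends continuously on the announcement, in the Hausdorff metric.

**4.1 Proof of *Proposition 2*.** Each announcement $F$ will carry two marked points $y_F,z_F\in F$. The first tier checks that $y_F\in C$. For most $F$, the point $z_F$ will encode the whole of $F$. At the second tier, any point of $C$ outside such an $F$ then supplies a rival that beats it. The third tier selects the smallest encoded set that remains.

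The code must lie inside $F$, because it has to serve as a witness when $F$ is the truth. The next lemma provides such codes.

*Lemma 2*: There is a closed set $R\subseteq K\times K$ such that each section $R(z)=\{y:(y,z)\in R\}$ is an IP-set containing $z$, and every IP-set with more than one point is such a section.

*Proof of Lemma 2*: The class $\mathcal C$ is compact in the Hausdorff metric, being a closed subset of the space of non-empty compact subsets of $K$. Every non-empty compact metric space is a continuous image of the Cantor set. (See [5, Section 4] for both facts.)

Choose pairwise disjoint sets $Z_0,Z_1,\ldots\subseteq[0,1]$ as follows. Each $Z_n$ is a finite disjoint union of Cantor sets, and every subinterval of $[0,1]$ of length $4^{-n-2}$ contains one of those Cantor sets. This can be done recursively, because $Z_0\cup\dots\cup Z_{n-1}$ is closed and nowhere dense. Let $\kappa_n:Z_n\to\mathcal C$ be continuous and map each of the Cantor sets onto $\mathcal C$.

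Let $R_n$ consist of the pairs $(y,z)\in K\times K$ such that $\|z\|^2\in Z_n$ and the set $\kappa_n(\|z\|^2)$ contains both $y$ and $z$ and has diameter at most $2^{-n}$. Each $R_n$ is closed, and $\|y-z\|\le2^{-n}$ on $R_n$. Hence the union $R$ of the diagonal and all the $R_n$ is closed. As the $Z_n$ are disjoint, each section $R(z)$ is either $\{z\}$ or a single set $\kappa_n(\|z\|^2)$ containing $z$.

Now let $F\in\mathcal C$ have diameter in $(2^{-n-1},2^{-n}]$, attained at $a,b\in F$. Then
$$\tfrac12\|a\|^2+\tfrac12\|b\|^2-\big\|\tfrac12(a+b)\big\|^2=\tfrac14\|a-b\|^2>4^{-n-2}.$$
So the range of $\|\cdot\|^2$ on $F$ is an interval of length greater than $4^{-n-2}$. It therefore contains some $t\in Z_n$ with $\kappa_n(t)=F$. Any $z\in F$ with $\|z\|^2=t$ has $R(z)=F$. □

*Lemma 3*: There is a bounded function $\delta:K\times H\to[0,\infty)$ such that:

(a) For $y,z\in K$, we have $\delta(y,z)=0$ if and only if $y\in R(z)$.

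(b) $\delta(y,z)$ is convex in $y$.

(c) $\delta(y,z)$ is differentiable in $z$, with a uniformly bounded, 1-Lipschitz gradient.

The proof is in Appendix 2.

For $y\in K$, put $\Psi_y(x)=\|x\|^2+\delta(y,x)$. Following Savage's construction of proper scores [12], take its tangents,
$$A_{y,z}(x)=\Psi_y(z)+\langle\nabla\Psi_y(z),\,x-z\rangle .$$
By Lemma 3(c),
$$\Psi_y(x)-A_{y,z}(x)\ \ge\ \tfrac12\|x-z\|^2. \tag{1}$$
If $y\in R(z)$, then $z$ minimizes $\delta(y,\cdot)$ on $H$, so both $\delta$ and its gradient vanish there. In that case $A_{y,z}=B_z$.

*The marked points.* The rivals needed at the second tier must themselves be announcements, so we reserve some segments for that purpose. Call a line *rational* if some coordinate of its unit direction vector is a non-zero rational number, and *irrational* otherwise.

Among the lines through a given point in a given plane, both kinds are dense. To see this, parametrize the unit directions by an angle $\phi$, so that each coordinate has the form $\alpha\cos(\phi-\phi_0)$. At least one coordinate has $\alpha\ne0$, and it takes a non-zero rational value on every arc. On the other hand, each coordinate takes such values at only countably many angles.

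Call an IP-set *simple* if it is a singleton or a segment of an irrational line. Call every other IP-set *coded*. Define the marked points as follows.

- If $F=\{x\}$, let $y_F=z_F=x$.
- If $F$ is a simple segment, let its endpoints be $a,b$, with $a$ first in the lexicographic order of coordinates. Let $(y_F,z_F)$ be $(a,b)$ if $\|a-b\|$ is rational, and $(b,a)$ otherwise.
- If $F$ is coded, choose $z_F$ with $R(z_F)=F$. Then choose $y_F\in F\setminus\{z_F\}$ so that the line through the two points is rational. This is possible because $F$ either is a segment of a rational line or contains a non-degenerate triangle with vertex $z_F$.

*The score.* Let
$$T^1_F=B_{y_F},\qquad T^2_F=A_{y_F,z_F},\qquad T^3_F=\begin{cases}\|y_F-z_F\|&\text{if $F$ is simple,}\\ 3-I(F)&\text{if $F$ is coded.}\end{cases}$$
All three tiers are uniformly bounded on $K$. The next lemma is a version of de Finetti's projection argument.

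*Lemma 4*: Let $y\in K$ and $C\in\mathcal C$, and let $f$ be a continuous affine function with $f<\Psi_y$ on $C$. Then there is a simple $G$ with $y_G=y$ and $T^2_G>f$ on $C$.

*Proof of Lemma 4*: Let $z$ minimize $\Psi_y-f$ on $C$, with minimum $\eta>0$. The first-order condition at $z$ gives $A_{y,z}-f\ge\eta$ on $C$. As $z'\to z$, the functions $A_{y,z'}$ converge to $A_{y,z}$ uniformly on $K$. So it suffices to show that every non-empty, relatively open $U\subseteq K$ contains a point $z'$ such that $(y,z')$ is the marked pair of a simple set.

Take $z_0\in U\setminus\{y\}$. Since $\dim K\ge2$, some point of $K$ lies off the line through $y$ and $z_0$. By moving $z_0$ slightly towards that point, we obtain $z_1\in U$ such that the line through $y$ and $z_1$ is irrational. For $t$ slightly less than 1, the points $y+t(z_1-y)$ lie in $U$, and they all lie on the same side of $y$ in the lexicographic order. Their distances from $y$ include both rational and irrational numbers. So one of them is the required $z'$. □

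Now fix the forecaster's IP-set $C$, and a rule as in Proposition 2.

*First tier.* If $y_F\in C$, then $F$ is **E**-admissible with witness $y_F$. If $y_F\notin C$, let $y^*$ be the nearest point of $C$. Every point of $C$ is closer to $y^*$ than to $y_F$, so $\{y^*\}$ beats $F$. Hence
$$\mathbf D_1=\{F: y_F\in C\}.$$

*Second tier.* We establish three facts.

(i) $C\in\mathbf D_2$. For every $y\in C$ we have $\delta(y,z_C)\le\delta(y_C,z_C)$. If $C$ is coded, this holds because both sides are 0. If $C$ is simple, it holds by convexity, since $C=[y_C,z_C]$ and $\delta(z_C,z_C)=0$. So by (1), every $F\in\mathbf D_1$ satisfies
$$T^2_F(z_C)\le\Psi_{y_F}(z_C)\le\Psi_{y_C}(z_C)=T^2_C(z_C).$$
Thus $C$ is **E**-admissible in $\mathbf D_1$, with witness $z_C$.

(ii) If $F\in\mathbf D_2$, then $z_F\in C$. Otherwise (1) gives $T^2_F<\Psi_{y_F}$ on $C$. Lemma 4, with $y=y_F$, then gives a member of $\mathbf D_1$ that beats $F$.

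(iii) If $F\in\mathbf D_2$ is coded, then $C\subseteq F$. Suppose instead that $y\in C\setminus F$. As $F=R(z_F)$, we have $T^2_F=B_{z_F}$ and $\delta(y,z_F)>0$. So for every $x$,
$$\Psi_y(x)-T^2_F(x)=\|x-z_F\|^2+\delta(y,x)>0 .$$
By Lemma 4, some $G$ with $y_G=y$ beats $F$. This $G$ belongs to $\mathbf D_1$ because $y\in C$, which is a contradiction.

*Third tier.* The scores are constants, so it suffices to show that $C$ uniquely maximizes $T^3$ on $\mathbf D_2$.

Suppose that $C$ is coded. Then $T^3_C\ge2$, while every simple set scores at most 1. By (iii), any other coded member of $\mathbf D_2$ properly contains $C$, so it too scores less than $C$.

Suppose that $C$ is simple, and let $F\in\mathbf D_2$. Both marked points of $F$ lie in $C$, so they cannot be distinct points of a rational line. Hence $F$ is simple, and $F=[y_F,z_F]\subseteq C$. Unless $F=C$, it is shorter than $C$.

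In both cases $\mathbf D_3=\{C\}$. □

*Note*: Proposition 2 remains true if the forecaster may use finite mixtures of announcements. The marked pair determines the announcement, so the components of a non-trivial mixture differ in $y$ or in $z$. If they differ in $y$, the singleton at the mean of their $y$'s beats the mixture at the first tier. Otherwise the mixture survives that tier just when the common $y$ lies in $C$, so fact (i) is unaffected. But then the components differ in $z$. By (1), the mixture's second-tier score is everywhere below $\Psi_y$, and Lemma 4 eliminates it. We make no such claim for Proposition 1.

**4.2 Proof of *Proposition 3*.**

(*3.1*) With one tier and under either rule, enlarging the IP-set can only enlarge the admissible set. So if $\{x\}$ is admissible for a forecaster with IP-set $\{x\}$, it is also admissible for one with IP-set $K$.

(*3.2*) Let $C\subseteq K$ be a non-degenerate triangle. Suppose that the honest announcement survives both tiers, with witnesses $y$ and $z$. Consider a forecaster whose IP-set is $[y,z]\subsetneq C$. The witness $y$ shows that the announcement $C$ survives her first tier. All her first-tier survivors are also first-tier survivors for the IP-set $C$. So the witness $z$ shows that the false announcement $C$ survives her second tier too.

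(*3.3*) Let $v_C(F)$ be the vector with entries $\min_CT^j_F$. The Γ-Maximin survivors for $C$ are the lexicographic maximizers of $v_C$. Take a disc $C$ inside a triangle $\Delta\subseteq K$, and suppose that $C$ maximizes $v_C$. The set
$$Q=\{x\in\Delta:\ T^j_C(x)\ge\min\nolimits_CT^j_C\ \text{ for all } j\}$$
is a polygon containing $C$, so $Q\ne C$. We have $v_Q(C)=v_C(C)$, while $v_Q(F)\le v_C(F)$ coordinatewise for every $F$. Hence the false announcement $C$ also maximizes $v_Q$.

(*3.4*) This is a dimension argument of the kind used for Proposition 5 of [15]. Announcements whose scores agree on $K$ survive together. So a strictly proper $k$-tier score maps $\mathcal C$ injectively into a space of dimension $k(\dim K+1)$. But $\mathcal C$ contains a topological cube of every dimension $m\ge3$: take the polygons with one vertex on each of $m$ disjoint closed arcs of a circle in $K$. By invariance of domain, the map is not continuous. □

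*Note*: That one real number can encode a complicated report is a familiar point in the study of elicitation [2]. The encoding does not by itself give anyone a reason to report honestly, as (3.3) shows. In Proposition 2, that reason comes from the rivals admitted by the first tier.

## 5. Summary

Suppose that the coherent previsions for finitely or countably many bounded variables have dimension at least two. Suppose also that the forecaster announces one closed, convex set, without randomizing, and applies her rule tier by tier. Then the least number of tiers in a strictly proper score is as follows.

| Decision rule | Least number of tiers |
|---|---|
| Maximality | 2 |
| **E**-admissibility | 3 |
| Γ-Maximin | no finite number |

So the worst-case reasoning used in [15] is not needed for IP-elicitation. When it is the forecaster's only criterion, it prevents elicitation of the whole set. Our scores are existence results: they respond to arbitrarily fine features of the announcement, and some of their incentives are very small.

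We close with three questions that these results leave open.

1) Levi's rule of **E**-admissibility followed by Γ-Maximin can be applied to a lexicographic score in two ways. If security is invoked after the last tier, three tiers suffice by Proposition 2. Do two? If security is invoked within every tier, Proposition 2 does not apply. Does any finite number of tiers then suffice?

2) **E**-admissibility can distinguish sets of probabilities with the same convex hull; see [13] for elicitation without convexity. Lemma 2 uses a segment inside each set to store its code. Which classes of non-convex sets can be elicited with a bounded number of tiers?

3) Lexicographic scores are also used to compare determinate forecasts in practice [4]. For a similar use with IP-forecasts, one would want continuous scores that elicit the set only to a given accuracy. How strong can their incentives be with two or three tiers?

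## Appendix 1

*Proof of Lemma 1*: We list the functions in finite blocks, using the unit vectors $u_m$ of Section 2.1. Suppose that $N$ functions precede block $m$, and put $h_m=1/(m(N+1))$. Block $m$ consists of those functions
$$x\mapsto\langle u_m,x\rangle-ih_m,\qquad i\in\mathbb Z,$$
that take both a positive and a negative value on $K$. As $K$ has diameter at most 1, each of them is bounded by 1 in absolute value on $K$. Infinitely many blocks are non-empty, because $K$ has more than one point and $h_m\to0$.

For $\ell_k$ in block $m$, choose $\varepsilon_k>0$ no larger than $2^{-k}$, $h_m$ and the preceding $\varepsilon$'s, and small enough for (a).

For (b), use separation and density to find a vector $u$ in the sequence with $\langle u,x\rangle<\min_{c\in C}\langle u,c\rangle$. For all large $m$ with $u_m=u$, the gap between these two numbers exceeds $3h_m$. It then contains a multiple of $h_m$ at distance at least $h_m$ from both ends. The corresponding function belongs to block $m$ and satisfies (b).

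For (c), take a segment $J\subseteq F$ and a vector $u$ in the sequence such that the range of $\langle u,\cdot\rangle$ on $J$ has length $\gamma>0$. Choose $m\ge3/\gamma$ with $u_m=u$. Each of the $N$ functions before block $m$ changes sign at most once along $J$. So they divide $J$ into at most $N+1$ closed segments, on each of which none of them takes both signs. On one of these segments, the range of $\langle u,\cdot\rangle$ has length at least $\gamma/(N+1)\ge3h_m$. That segment contains points $a,b$ with
$$\langle u,a\rangle=(i+1)h_m,\qquad\langle u,b\rangle=(i-1)h_m$$
for some integer $i$. Let $\ell_n$ be the function $\langle u,\cdot\rangle-ih_m$ of block $m$. Then $\ell_n(a)=h_m\ge\varepsilon_n$ and $\ell_n(b)=-h_m\le-\varepsilon_n$. No function from an earlier block takes opposite signs at $a$ and $b$. Nor does any other function of block $m$, because $ih_m$ is the only multiple of $h_m$ strictly between $\langle u,b\rangle$ and $\langle u,a\rangle$. □

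## Appendix 2

*Proof of Lemma 3*: Let $(y_0,z_0)\in(K\times K)\setminus R$. By separation, there is a continuous affine $f$ with $|f|\le1$ on $K$, with $f(y_0)>0$, and with $f<0$ on $R(z_0)$.

There is a $\rho\in(0,1]$ such that $f<0$ on $R(z)$ whenever $z\in K$ and $\|z-z_0\|<\rho$. Otherwise, the compactness of $R$ would yield a point of $R(z_0)$ at which $f\ge0$.

Write $t^+=\max(t,0)$, and put
$$\psi(z)=\big((\rho^2-\|z-z_0\|^2)^+\big)^2 .$$
Then $0\le\psi\le1$, and the gradient $-4(\rho^2-\|z-z_0\|^2)^+(z-z_0)$ has norm at most 4 and is 8-Lipschitz. The product $f(y)^+\psi(z)$ is convex in $y$, vanishes on $R$, and is positive on a neighborhood of $(y_0,z_0)$.

Since $K\times K$ is a separable metric space, countably many of these neighborhoods cover the complement of $R$. Let $f_j,\psi_j$ $(j\ge1)$ be the corresponding functions. Then
$$\delta(y,z)=\tfrac18\sum_{j\ge1}2^{-j}f_j(y)^+\,\psi_j(z)$$
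has properties (a), (b) and (c). □

## References

[1] de Finetti, B. (1974) *Theory of Probability* (vol. 1). Wiley: New York.

[2] Frongillo, R. and I.A. Kash (2015) Elicitation complexity of statistical properties. arXiv:1506.07212.

[3] Fröhlich, C. and R.C. Williamson (2024) Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.

[4] Fissler, T. and Y. Hoga (2021) Backtesting systemic risk forecasts using multi-objective elicitability. arXiv:2104.10673.

[5] Kechris, A.S. (1995) *Classical Descriptive Set Theory*. Springer: New York.

[6] Konek, J. (2019) IP scoring rules: foundations and applications. *ISIPTA 2019*, PMLR 103.

[7] Levi, I. (1974) On indeterminate probabilities. *J. Phil.* 71: 391-418.

[8] Levi, I. (1986) *Hard Choices*. Cambridge University Press: Cambridge.

[9] Manzini, P. and M. Mariotti (2007) Sequentially rationalizable choice. *Amer. Econ. Rev.* 97: 1824-1839.

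[10] Mayo-Wilson, C. and G. Wheeler (2016) Scoring imprecise credences: a mildly immodest proposal. *Phil. Phenom. Res.* 93: 55-78.

[11] Moore, J. and R. Repullo (1988) Subgame perfect implementation. *Econometrica* 56: 1191-1220.

[12] Savage, L.J. (1971) Elicitation of personal probabilities and expectations. *J. Amer. Stat. Assoc.* 66: 783-801.

[13] Schervish, M.J., T. Seidenfeld, R. Gong, J.B. Kadane, and R.B. Stern (2025) Elicitation for sets of probabilities and distributions. *ISIPTA 2025*, PMLR 290: 242-251.

[14] Schoenfield, M. (2017) The accuracy and rationality of imprecise credences. *Noûs* 51: 667-685.

[15] Seidenfeld, T., M.J. Schervish, and J.B. Kadane (2012) Forecasting with imprecise probabilities. *Int. J. Approximate Reasoning* 53: 1248-1261.

[16] Singh, A., S.L. Chau, and K. Muandet (2025) Truthful elicitation of imprecise forecasts. arXiv:2503.16395.

[17] Walley, P. (1991) *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall: London.
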